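# Optimal Exponents for Weighted Shallow ReLU Approximation on All Convex Bodies in Every Dimension $d\ge6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Shi studied shallow ReLU approximation of weighted variation balls on a convex body $K\subset\mathbb R^d$. They asked whether the growth exponent of the number of small caps determines the optimal rate. We prove a lower bound for every convex body and show that its exponent is attained in every dimension $d\ge6$, for all $2\le q<\infty$ and all admissible weights. The dimensions $8,11,14,\dots$ are borderline and are handled by an argument that alternates between points and neurons. For $d\ge m(m+3)/2$, we construct bodies on which no power $\mathrm{ReLU}^k$ has exponent above $\frac12+\frac1{2m}+O(1/q)$. For $k\ge2$ and $q\to\infty$, these examples are worst possible when $5\le d\le11$ or $d=14$.

**Keywords:** neural networks; approximation rates; convex cones; factorization norms.

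**MSC codes:** 41A25, 52A20, 68T07.

## 1. Introduction

### 1.1 Shallow Networks and Weighted Variation Spaces

Networks with $n$ ReLU neurons approximate the classical variation ball at the optimal exponent $\alpha=(d+3)/(2d)$ [3, 4, 5]. DeVore, Nowak, Parhi and Siegel [2] showed that this rate can survive when neurons active only near the boundary are given larger coefficients.

Yang and Shi [1] weight each neuron by $h\theta^\eta$, where $h$ and $\theta$ are the height and relative volume of its cap. For planar bodies, their products with polytopes, and positively curved bodies, they obtain the $L^q$ exponent

$$
R(K,\eta,q)=\min\Big\{\alpha,\;1-\frac1q+\frac{1/q-\eta}{\overline\kappa(K)}\Big\}.\tag{1.1}
$$

Their results leave two gaps for general bodies. Their lower bound requires many disjoint caps. Their upper bound replaces $1-1/q$ by a smaller number once $q>2+\frac{4d}{(d+1)(d-2)}$, and this number tends to $1/2$ as $q\to\infty$. They leave that range open even for $C^2$ bodies [1, Section 4].

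### 1.2 Main Contributions

*The exact limit of improvement.* No convex body has an exponent larger than (1.1) (Theorem 3.1). In every dimension $d\ge6$, every convex body attains it (Theorem 3.2).

*A barrier for smoother activations.* The classical exponent for $\mathrm{ReLU}^k$ increases without bound with $k$. We construct bodies on which the weighted exponent does not, and we find its limiting worst value in eight dimensions (Theorem 3.3).

*A decomposition of nonnegative matrices.* The upper bounds follow from a partition of unity on the small entries of a nonnegative matrix of rank $3m+3$ (Theorem 3.4).

Sections 2–5 give the definitions, results, discussion and an outline. Sections 6 and 7 prove the decomposition. Sections 8 and 9 prove the upper and lower bounds.

## 2. Problem Formulation

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with support function $H_K$ and normalized volume $\mu_K$. For $\xi\in\mathbb R^d$, put

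$$
A_\xi(x)=H_K(\xi)-\xi\cdot x,\quad C_\xi=\{x\in K:A_\xi(x)\le1\},\quad \theta_\xi=\mu_K(C_\xi),\quad \psi_\xi=(1-A_\xi)_+ .
$$

Call $\xi$ admissible if $\max_KA_\xi\ge1$. Then $\psi_\xi$ is an atom of [1] divided by its height.

Fix $2\le q<\infty$, an integer $k\ge1$, and $\eta$ with $\varepsilon:=1/q-\eta\ge0$. The targets are the finite sums

$$
F=\sum_ic_i\,\theta_{\xi_i}^{-\eta}\psi_{\xi_i}^k,\qquad \sum_i|c_i|\le1,\quad \xi_i\text{ admissible}.\tag{2.1}
$$

Let $\mathcal E_n$ be the supremum of their $L^q(\mu_K)$ distances from the set of all $\mathrm{ReLU}^k$ networks of width $n$. Passing to the closure of the targets does not change $\mathcal E_n$. Let $r_k(K,\eta,q)$ be the supremum of all $r$ with $\mathcal E_n=O(n^{-r})$. Thus $r_1$ is the exponent $r_*$ of [1].

Let $\tau\,\mathcal C_K(\tau)$ be the relative volume of the union of all caps of relative volume at most $\tau$, and set

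$$
\overline\kappa(K)=\limsup_{\tau\downarrow0}\frac{\log\mathcal C_K(\tau)}{\log(1/\tau)}.
$$

The quotient in (1.1) is read as $0$ if $\varepsilon=0$, and as $\infty$ if $\varepsilon>0=\overline\kappa(K)$.

We use the economic cap covering theorem ([6]; [1, Lemma 6.8]). For $\tau\le\tau_0(d)$ there are $\asymp_d\mathcal C_K(\tau)$ caps $E_B$ and disjoint sets $D_B\subset E_B$, all of relative volume $\asymp_d\tau$, such that each cap of relative volume at most $\tau$ lies in some $E_B$. Also $\mathcal C_K(\tau)\to\infty$ as $\tau\downarrow0$ [6].

## 3. Main Results

### 3.1 Optimal Exponents for Arbitrary Convex Bodies

**Theorem 3.1 (Lower bound without disjoint caps).** Let $k=1$. If $M=\mathcal C_K(\tau)$ is sufficiently large and $n\le M/\log^3M$, then

$$
\mathcal E_n\ge c_{d,q,\eta}\,M^{-(1-1/q)}\tau^{\varepsilon}.
$$

Moreover, $r_1(K,\eta,q)\le R(K,\eta,q)$ for every convex body.

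**Theorem 3.2 (Optimal exponents).** For every convex body of dimension $d\ge6$, every $2\le q<\infty$ and every $\eta\le1/q$,

$$
r_1(K,\eta,q)=R(K,\eta,q).
$$

Each smaller exponent is achieved by keeping at most $n$ terms of (2.1) and changing their coefficients without increasing $\sum|c_i|$.

Every $C^2$ body has $\overline\kappa=(d-1)/(d+1)$ [1, Theorem 3.4]. For $d\ge6$, all $C^2$ bodies therefore have the exponent of the ball at every finite $q\ge2$. As a numerical example, take $d=q=8$ and $\eta=1/8$. The general bound of [1] is $29/54$, and the true exponent is $11/16$.

### 3.2 Extremal Bodies for Higher Powers

**Theorem 3.3 (A barrier independent of $k$).** Let $m\ge2$ and $k\ge1$ be integers.

1. If $d\ge m(m+3)/2$, there is a convex body $K\subset\mathbb R^d$ such that, for all $2\le q<\infty$,
$$r_k(K,0,q)\le\frac12+\frac1{2m}+\frac{3d}q.$$
2. If $d\le3m+2$, every convex body $K\subset\mathbb R^d$ satisfies
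$$r_k(K,0,q)\ge\frac12+\min\Big\{\frac{2k+1}{2d},\frac1{2m}\Big\}.$$

For every $k\ge2$, the two parts give the following exact values.

| Dimension | $\lim_{q\to\infty}\inf_Kr_k(K,0,q)$ |
|---|---|
| $5\le d\le8$ | $3/4$ |
| $9\le d\le11$ | $2/3$ |
| $d=14$ | $5/8$ |

Each is below the classical exponent $\frac12+\frac{2k+1}{2d}$. Part 1 with $k=1$ and $m=2$ also shows that Theorem 3.2 cannot be extended to $d=5$, where $\alpha=4/5$.

### 3.3 Nonnegative Matrices of Bounded Rank

**Theorem 3.4 (Decomposition).** Let $m\ge2$, $\zeta>0$ and $L\ge L_0(m,\zeta)$. Let $A$ be a matrix on $X\times Y$ of rank at most $3m+3$ with $0\le A\le L$. Let $\mu,\nu$ be probability measures of full support on the finite sets $X,Y$. Then there are rectangles $R=X_R\times Y_R$ and matrices $\phi_R\ge0$ supported on them such that:

1. $\sum_R\phi_R\le1$, with equality wherever $A\le1$;
2. on $R$ we have $A\le L^\zeta$, and $\phi_R$ is entrywise within $L^{-3}$ of a matrix of rank at most $L^\zeta$;
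3. $\sum_R(\mu\times\nu)(R)^{m/(m+1)}\le L^\zeta$.

## 4. Discussion

*Why are the dimensions $8,11,14,\dots$ borderline?* The matrix $A_\xi(x)$ has rank at most $d+1$, and the exponent $\alpha$ requires $m\le d/3$. In rank at most $3m+2$, it is enough to subdivide the sets of small entries column by column.

To see the difficulty in rank $9$, let the rows be points of $S^2$ and the columns be squared equations of circles. There are about $\delta^{-3}$ different bands of area $\delta$. Subdividing by columns thus gives the exponent $3$, whereas $d=8$ allows only $8/3$. One should subdivide by rows instead, and in general the correct side may change from one scale to the next.

*Which ideas come from earlier work?*

- Grouping neurons by covering caps is from [1]. Compression by repeated halving is from [4, 5].
- The link between discrepancy and factorization norms is from [11]. See [12] for recent applications to incidences.
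- Shallow cuttings [8] address similar configurations with the exponent $\lfloor d/2\rfloor$. Theorem 3.4 has $\lfloor d/3\rfloor$, at the price of $L^\zeta$.
- Our order intervals are a conic form of Macbeath regions [6, 19]. The facet count in Lemma 6.4 follows [13, 14].
- The example uses the Veronese lifting, as do the incidence constructions of [9]. Its mechanism resembles the Schur multiplier obstruction of [10], and its use of nearly orthogonal ridge functions follows [3].

*What is not proved?* We do not treat the classification for $d=3,4$, and we do not remove factors $n^{o(1)}$. For $k\ge2$, the bounds of Theorem 3.3 do not match when $d=12$, $d=13$ or $d\ge15$.

## 5. Proof Overview

We write $A=\langle x,y\rangle$, with the rows in a convex cone and the columns in its dual. The small entries of a column form a cap of the cone. If most of their mass lies in a few much thinner caps, we pass to those caps. The remaining pieces are *spread*, and the main task is to show that at most about $p^{-m}$ spread pieces have mass $p$.

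A piece with at most $2m$ long axes is counted by Radon's argument. A piece with at most $m+1$ short axes is counted through Minkowski sums. These cases cover all cones of dimension at most $3m+2$.

In dimension $3m+3$, pieces with exactly $2m+1$ long axes remain. We stop at them and exchange rows and columns. Each new row then carries a subspace of dimension $2m+1$ that nearly contains its neighbours. Proposition 6.8 shows that this extra information restores the bound $p^{-m}$.

## 6. Counting Spread Points in Convex Cones

### 6.1 Notation and a Chain Rule

In this section $m\ge1$, all dimensions are at most a fixed $D$, and $L$ is large. Put $\lambda=\exp\sqrt{\log L}$.

A cone $\Omega\subset V$ is closed and convex, has interior points, and contains no line. Write $x\le z$ if $z-x\in\Omega$. For interior $z$, let $\|\cdot\|_z$ be the norm whose unit ball is the order interval $[-z,z]$. Its dual norm equals $\langle z,y\rangle$ for $y\in\Omega^*$.

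For numbers or points of a cone, $a\preceq b$ means $a\le\lambda^Cb$, and $a\approx b$ means $a\preceq b\preceq a$. Constants depend only on fixed parameters and on the constants in the hypotheses.

**Lemma 6.1.**

1. There is a set of *net points* such that every interior $z$ has a net point with $z/2\le\operatorname{net}(z)\le2z$, and every interval $[\delta e,e]$ contains at most $(3/\delta)^D$ net points.
2. Every interior $z$ has a dual point $z^\sharp\in\operatorname{int}\Omega^*$ with $\langle z,z^\sharp\rangle\le D$ such that, for $x\in\Omega$ and $y\in\Omega^*$,
$$\langle z,y\rangle\le1\Rightarrow y\le z^\sharp,\qquad \langle x,z^\sharp\rangle\le1\Rightarrow x\le z.$$

*Proof.* (1) Take a maximal set of interior points, no two of which are within a factor $2$ of each other. The intervals $[z,3z/2]$ are disjoint. For $z\in[\delta e,e]$, each contains a translate of $[0,\delta e/2]$ and lies in $[0,3e/2]$. Compare volumes.

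(2) Let $c$ be the centroid of $S=\{y\in\Omega^*:\langle z,y\rangle=1\}$ and put $z^\sharp=(\dim V)c$. The inclusion $c-S\subset(\dim V-1)(S-c)$ gives the first implication. The second follows by pairing with $S$. ∎

Let $\mu$ be a probability measure on a finite set of *rows*. Each row is assigned a point of $\Omega$, denoted by the same letter. Fix an interior point $e$.

**Definition 6.2.** Nonempty sets of rows $P^1,\dots,P^J$, with $J>D$, *surround* $z$ if $\sum_{i\in I}x^i\approx z$ whenever $|I|=D+1$ and $x^i\in P^i$. A family $\mathcal Z$ of net points with $L^{-1}e\preceq z\preceq e$ is *$p$-spread* if every $z\in\mathcal Z$ is surrounded by sets $P_z^1,\dots,P_z^J$ of measure at least $p$.

We write $|\mathcal Z|\lessapprox B$ if for every $\zeta>0$ there is $J_0$ such that, for fixed $J\ge J_0$ and large $L$, we have $|\mathcal Z|\le L^\zeta B$. Here $J_0$ does not depend on the constants in $\preceq$. Since $|\mathcal Z|\preceq L^D$, we may assume $p\ge L^{-D}$ when proving $|\mathcal Z|\lessapprox p^{-m}$.

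**Lemma 6.3 (Chain rule).** Let $\mathcal Z$ be $p$-spread, with $p\ge L^{-C}$. Suppose that $z$ is determined by boundedly many labels $\ell_s(z)$. Suppose that for each $s$, once the earlier labels are fixed, one of the following holds.

(a) Each row belongs to a set $P_z^i$ for at most $\Lambda_s$ values of $\ell_s(z)$. This holds, in particular, if the label has at most $\Lambda_s$ values.

(b) The label is a net point of some cone, and there are maps $T^i$ from rows to that cone such that the sets $T^iP_z^i$ surround $\ell_s(z)$. Moreover, each family of values that is $r$-spread with $j_0$ sets, for any measure, has at most $\Lambda_sr^{-m}$ members.

If $J>j_0$, then $|\mathcal Z|\preceq p^{-mJ/(J-j_0)}\prod_s\Lambda_s$.

In (b) it suffices to consider sets for a value $\ell$ that consist of points of the sets $T^iP_z^i$ with $\ell_s(z)=\ell$. We may also assume that their $\|\cdot\|_\ell$-diameters are at most a prescribed power of $1/\lambda$, and that they meet the corresponding sets of one such $z$.

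*Proof.* For each label $\ell$ of type (b), partition $[0,\lambda^C\ell]$ into $\preceq1$ cells of the prescribed small diameter. Shrink each $P_z^i$, keeping measure $p'\succeq p$, so that it maps into one cell at every such stage. Append the names of these cells to the label.

For a class $c$ of points sharing their first $s$ labels, let $P_c^i=\bigcup_{z\in c}P_z^i$. At a stage of type (b), the images of these unions still surround the label, because the cells are small.

Let $c_0\supset c_1\supset\cdots$ be the classes containing $z$, and put $\rho_s^i=\mu(P^i_{c_s})/\mu(P^i_{c_{s-1}})$. Let $I_s$ index the $j_0$ largest of these ratios. Let $r_s$ be the least ratio in $I_s$, rounded down to a power of two. Since $\prod_s\rho_s^i\ge p'$ for each $i$,

$$
(p')^J\le\prod_s(2r_s)^{J-j_0}.
$$

There are $\preceq1$ sequences $(I_s,r_s)$. Fix one. A given class $c_{s-1}$ then has $\preceq\Lambda_sr_s^{-m}$ possible successors. In case (a), this follows by summing measures. In case (b), apply the hypothesis to the average of the measures $\mu(\,\cdot\mid P^i_{c_{s-1}})$, $i\in I_s$, placed on disjoint copies of the rows. Multiplying over $s$ proves the lemma. ∎

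We call $\Lambda_s$ the *loss* of the label at exponent $m$. If the number of labels is independent of $J$ and the losses are $\lessapprox\Lambda_s$, the lemma gives $|\mathcal Z|\lessapprox p^{-m}\prod_s\Lambda_s$.

We use two kinds of labels repeatedly.

- The first is $z_t=\operatorname{net}(z+te)$ for $t\le1$, with the rows shifted by $te$. The point $z_{tt'}$ is within a bounded factor of $z+t'z_t$.
- The second comes from a subspace $G\subset V^*$, which we replace by the span of $G\cap\Omega^*$. Restriction to $G$ maps $\Omega$ into the dual cone of $G\cap\Omega^*$. It preserves order, interior points and surrounding sets. The label is $\operatorname{net}(z|_G)$.

For the second kind,

$$
\operatorname{net}(z|_G)=\operatorname{net}(z'|_G)\ \Longrightarrow\ \langle z',y\rangle\le4\langle z,y\rangle\quad\text{for all }y\in G\cap\Omega^*.\tag{6.1}
$$

### 6.2 Cones of Dimension at Most $3m+2$

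**Lemma 6.4.** Let $\mathcal Z$ be $p$-spread with $J=D+1$. Suppose that for each $i$, the set $\bigcup_zP_z^i$ lies in a translate of a fixed subspace of dimension at most $m+1$. Then $|\mathcal Z|\preceq p^{-m}$.

*Proof.* For each $i$, sample $M=\lceil1/p\rceil$ rows independently. Let $S_i$ consist of those in $\bigcup_zP_z^i$. For some outcome, a fraction $2^{-J}$ of the points $z$ satisfy $S_i\cap P_z^i\ne\emptyset$ for all $i$. Each such $z$ is $\approx$ a point of $Q=\sum_i\operatorname{conv}S_i$.

We may assume that the subspace has dimension $m+1$, since otherwise we can decrease $m$ or $Q$ is a segment or a point. Add $L^{-2}e$ to the sampled points, add $m+1$ nearby points to each $S_i$, and perturb generically within the translates. The preceding property is preserved, and $Q\subset[L^{-3}e,Le]$.

By genericity, a facet of $Q$ is a sum of simplices whose dimensions add up to $m$. It has at most $2^m$ vertices, and its normal is a facet normal of the sum of some $m$ summands. The facets of such a sum correspond to distinct facets of the Cayley polytope $\operatorname{conv}\bigcup_i(S_i\times\{\mathbf e_i\})$ of those summands. This polytope has dimension $2m$ and $O(M)$ vertices. By the upper bound theorem [7], it has $O(M^m)$ facets.

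Coning from one vertex, we see that every point of $Q$ is a convex combination of one of $O(M^m)$ lists of at most $2^m+1$ points. Round each coefficient up to a power of two that is at least $L^{-4}$. This changes the point by a bounded factor and leaves $\preceq M^m$ possibilities. Lemma 6.1(1) finishes the proof. ∎

Say that $z$ is *$(f,\sigma)$-wide over $e$* if $\sigma\|u\|_z\le\|u\|_e$ on some $f$-dimensional subspace. Comparing the John ellipsoids of the two norms gives the following fact.

> **(W)** If $z$ is not $(f+1,\sigma)$-wide over $e$, then $[-z,z]$ lies within $\|\cdot\|_e$-distance $C\sigma$ of a subspace of dimension at most $f$.

**Lemma 6.5.** Let $\mathcal Z$ be $p$-spread, let $0<\sigma\le1$, and let $W\subset V$ be a subspace of dimension at most $f+m+1$.

1. Suppose that the rows lie in one translate of $W$, and that each $z$ is $(f,\sigma)$-wide over $e$ on a subspace of $W$. Then $|\mathcal Z|\lessapprox\sigma^{-2DJ}p^{-m}$.
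2. Let $L^{-1}\preceq\rho\le L^{-c}$. Suppose that each $z$ is $(f,\lambda^{-C})$-wide over $e$, and that $[-z,z]$ lies within $\|\cdot\|_e$-distance $C\rho$ of $W$. Then the label $z_\rho$ has loss $\lessapprox1$ at exponent $m$.

*Proof.* (1) We may assume $\sigma\ge L^{-1}$. Put $\omega=L^{-\zeta/(2DJ)}$, and use coordinates in which $\|\cdot\|_e$ is comparable to the Euclidean norm. For each $z$, some coordinate projection $\pi:V\to\mathbb R^f$ is bounded below by a constant on its wide subspace. Fix $\pi$.

Shrink each $P_z^i$ so that $\pi P_z^i$ lies within $c\sigma\omega$ of a grid point $a^i$. The sets keep measure $\succeq p(\sigma\omega)^D$. Fix $a^1,\dots,a^J$, for which there are $\preceq(\sigma\omega)^{-DJ}$ choices. These choices are made once and serve at every scale.

Use the labels $z_1,z_\omega,z_{\omega^2},\dots$ until the subscript falls below $L^{-1}$, and then $z$. The first and last labels have $\preceq1$ values.

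Suppose that $z_t$ is fixed. By wideness, each $x\in P_z^i$ admits $u\in W$ with $\pi(x+u)=a^i$ and $\|u\|_{z_t}\le\omega/2$. Choose such a $u$ depending only on $x$, $i$ and $z_t$, and set

$$
T^ix=x+u+\omega z_t .
$$

This point is within a factor $2$ of $x+\omega z_t$, so the images surround $z_{t\omega}$. For each $i$, they lie in a translate of $W\cap\ker\pi$, which has dimension at most $m+1$. By Lemma 6.4, the loss is $\preceq1$ with $j_0=D+1$. For large $J$, Lemma 6.3 gives

$$
|\mathcal Z|\preceq(\sigma\omega)^{-2DJ}p^{-mJ/(J-D-1)}\le L^{2\zeta}\sigma^{-2DJ}p^{-m}.
$$

(2) Let $\Pi$ be a projection onto $W$ of bounded $\|\cdot\|_e$-norm. Then $\|\Pi u-u\|_e\le C\rho\|u\|_z$ for all $u$. Choose $\rho'\approx\rho$ with $\|\Pi x-x\|_e\le\rho'$ for every row in use, and map $x$ to $\Pi x+2\rho'e$. The images surround $z_\rho$ and lie in a translate of $W$.

For $u$ in the wide subspace of $z$, we have $\|\Pi u\|_{z_\rho}\le C\|u\|_z\preceq\|\Pi u\|_e$. Part 1 therefore applies with $\sigma\succeq1$. ∎

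**Lemma 6.6.** For every $z$ in a spread family, one can choose a dyadic $t\in[L^{-2},1]$ such that the labels $t,z_t$ have loss $\preceq1$ at exponent $m$, and either $z\approx z_t$ or $z$ is $(2m+1,\lambda^{-C})$-wide over $z_t$.

*Proof.* Let $\vartheta$ be a sufficiently high power of $1/\lambda$. Take the least $t$ for which $z$ is not $(2m+1,\vartheta)$-wide over $z_t$. If there is none, take $t=1$, in which case the label has $\preceq1$ values. The stated alternative follows from minimality. It remains to bound the loss when $z$ is not wide over $z_t$.

Take $x^i\in P_z^i$ for $j_0$ indices. By (W), any $2m+1$ of these points satisfy

$$
\Big\|\sum_ic_ix^i\Big\|_{z_t}\le\lambda^{C_0}\vartheta,\qquad\max_i|c_i|=1,
$$

for suitable $c_i$, where $C_0$ is independent of $\vartheta$. After a change of sign, at most $m$ coefficients are positive. If some $c_j\le-\sqrt\vartheta$, choose that $j$. Otherwise choose $j$ with $c_j=1$. In either case, for some $m$-subset $I\not\ni j$ of the $2m+1$ indices,

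$$
x^j\le\vartheta^{-1/2}\sum_{i\in I}x^i+\vartheta^{1/3}z_t .
$$

By double counting, a positive fraction of all pairs $(I,j)$ satisfy this inequality, the fraction depending only on $m$. For $j_0$ large in terms of $D$ and $m$, one $I$ serves $D+1$ indices $j$. Sum over them, use the surrounding property, and absorb the last term. This gives $z_t\approx\sum_{i\in I}(x^i+te)$.

The same relation then holds throughout the small sets allowed in Lemma 6.3(b). An ordered $m$-tuple of rows satisfies it for $\preceq1$ net points. An $r$-spread family of labels therefore has $\preceq r^{-m}$ members. ∎

**Proposition 6.7.** If $\dim V\le3m+2$, every $p$-spread family satisfies $|\mathcal Z|\lessapprox p^{-m}$.

*Proof.* Use the labels $t,z_t,z$. Apply Lemma 6.6 to the first two. For the last, either $z\approx z_t$, or Lemma 6.5(1) applies over $z_t$ with $W=V$ and $f=2m+1$. ∎

### 6.3 The Borderline Dimension

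**Proposition 6.8.** Let $m\ge2$, $\dim V=D=3m+3$ and $L^{-1}\preceq\delta\le1$. Let $\mathcal Z$ be $p$-spread with $\delta e\preceq z\preceq e$. Suppose that each row $x$ carries a subspace $G_x\subset V^*$ of dimension at most $2m+1$. Suppose also that whenever $x\in P_z^i$, there is

$$
y\in G_x\cap\Omega^*\quad\text{with}\quad\langle e,y\rangle=1,\quad\langle z,y\rangle\preceq\delta .\tag{6.2}
$$

Then $|\mathcal Z|\lessapprox p^{-m}$.

*Proof.* *Step 1. The best exponent of loss.* Let $\delta\le t'\le t\le1$ and fix $z_t$. The points $z_{t'}$ satisfy the same hypotheses, with $z_t$ and $t'/t$ in place of $e$ and $\delta$. Indeed, (6.2) gives $\langle z_t,y\rangle\ge t/2$ and $\langle z_{t'},y\rangle\preceq t'$.

By Lemma 6.6, we may therefore assume that every $z$ is $(2m+1,\lambda^{-C})$-wide over $e$. This property also passes to $z_{t'}$ over $z_t$.

Let $\Lambda\in[0,D]$ be the infimum of the nonnegative exponents for which all such families satisfy $|\mathcal Z|\lessapprox\delta^{-\Lambda}p^{-m}$. Then

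$$
\text{passing from }z_t\text{ to }z_{t'}\text{ has loss }\lessapprox(t/t')^\Lambda.\tag{6.3}
$$

We show that $\Lambda=0$.

Let $1/\gamma\ge2$ be an integer and put $\rho_j=\delta^{\gamma^j}$ for $j=1,2,3$. Since $|\mathcal Z|\preceq\delta^{-D}$, we may assume $\delta\le L^{-c}$. Then $\rho_1\ll\rho_2\ll\rho_3\ll1$, with gaps larger than every fixed power of $\lambda$.

A *scale* is a power $t$ of $\rho_3$ in $[\delta/\rho_1,1]$. At scale $t$, all norms are $\|\cdot\|_{z_t}$ and its dual. Call $y\in\Omega^*$ *tight* if

$$
\langle z_t,y\rangle=1,\qquad\langle z,y\rangle\le\lambda^C\rho_1 .
$$

Choose $C$ so that (6.2) provides a tight element of $G_x$ at every scale, for each $x\in P_z^i$. We divide $\mathcal Z$ into boundedly many parts and count them separately.

*Step 2. Two separated tight functionals.* Suppose that at some scale $t$ there are two tight functionals at distance at least $\rho_2$. Put $w=\rho_1z_{t\rho_1}^\sharp$. By Lemma 6.1, $\|w\|\le4D$, and every tight $y$ satisfies $y\preceq w$.

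One of the two functionals, say $y$, has distance at least $\rho_2/4$ from the line $\mathbb Rw$. Hence there is a unit vector $u_0\in V$ with $\langle u_0,w\rangle=0$ and $\langle u_0,y\rangle\ge\rho_2/4$. Round $u_0$ to a point $u$ of a fixed $\rho_2^2$-net. For some $|a|\le C\rho_2$, the functional $w-ay$ lies in $G=u^\perp$. Since $y\preceq w$, this functional is within a factor $2$ of $w$.

Use the labels

$$
z_t,\quad u,\quad\operatorname{net}(z_{t\rho_1}|_G),\quad z_{t\rho_1},\quad z .
$$

The second has $O(\rho_2^{-2D})$ values. The third has loss $\lessapprox1$ by Proposition 6.7, because $\dim G=3m+2$. The fourth has boundedly many values, by (6.1) applied to $w-ay$ and by Lemma 6.1(2). Applying (6.3) to the first and last labels, the total loss is

$$
\lessapprox\delta^{-\Lambda(1-\gamma)-2D\gamma^2}.\tag{6.4}
$$

From now on, any two tight functionals at the same scale are within $\rho_2$ of each other.

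*Step 3. Sharp rows.* For $x\in P_z^i$ and a scale $t$, let

$$
\Gamma_x=\{y\in G_x\cap\Omega^*:\langle z_t,y\rangle=1\}.
$$

Let $y_x$ minimize $\langle z,\cdot\rangle$ on $\Gamma_x$. It is tight. Call $x$ *sharp for $z$ at $t$* if

$$
\langle z,y\rangle\ge\rho_3\|y-y_x\|\quad\text{for all }y\in\Gamma_x\text{ with }\|y-y_x\|\ge\rho_2 .
$$

There are boundedly many scales. After reducing $p$ and $J$ by factors depending only on $\gamma$, we may assume that either all rows of $z$ are sharp at one common scale, or none is sharp at any scale.

Consider the first case, with common scale $t$. Given $z_t$, round $z$ to a point $\hat z$ of a $\rho_3/4$-net. Let $\hat y_x$ minimize $\langle\hat z,\cdot\rangle$ on $\Gamma_x$. Then

$$
\langle z,\hat y_x\rangle\le\langle z,y_x\rangle+\tfrac14\rho_3\|\hat y_x-y_x\|.
$$

Since $\lambda^C\rho_1\ll\rho_2\rho_3$, sharpness forces $\|\hat y_x-y_x\|<\rho_2$.

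Round one tight functional to a point $v$ of a maximal $\rho_2$-separated subset of the dual unit sphere. Then $\|v-\hat y_x\|\le3\rho_2$ for every row $x$ of $z$. The point $\hat y_x$ depends only on $x$, $z_t$ and $\hat z$. Thus $v$ is a label of type (a) with bounded loss.

Also $[-z,z]$ lies within $2\rho_2$ of the hyperplane $\ker v$, whose dimension is $(2m+1)+m+1$. By Lemma 6.5(2), the next label $z_{t\rho_2}$ has loss $\lessapprox1$. The labels $z_t,\hat z,v,z_{t\rho_2},z$ have total loss

$$
\lessapprox\delta^{-\Lambda(1-\gamma^2)-D\gamma^3}.\tag{6.5}
$$

*Step 4. No sharp rows.* In the remaining case, some row $x$ belongs to $P_z^1$ for at least a fraction $p$ of the points $z$. It suffices to count these points at exponent $m-1$.

The first label is $\operatorname{net}(z|_{G_x})$. Since $m\ge2$, we have $2m+1\le3(m-1)+2$. By Proposition 6.7, this label has loss $\lessapprox1$ at exponent $m-1$.

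The next labels are $z_t$, as $t$ runs down the scales. Suppose that $z_t$ is fixed, and pick one point $z^0$ with the labels chosen so far. Since $x$ is not sharp for $z^0$, there is $y\in\Gamma_x$ with

$$
\|y-y_x\|\ge\rho_2,\qquad\langle z^0,y\rangle<\rho_3\|y-y_x\|,
$$

where $y_x$ is the minimizer for $z^0$. Set $v_1=y_x$ and $v_2=(y-y_x)/\|y-y_x\|$. By (6.1), both functionals are $O(\rho_3)$ on $[-z,z]$ for every $z$ with the same labels.

They are unit vectors with $\langle z_t,v_1\rangle=1$ and $\langle z_t,v_2\rangle=0$. Hence $\|av_1+bv_2\|\le1$ implies $|a|\le1$ and $|b|\le2$. It follows that each such $[-z,z]$ lies within $C\rho_3$ of $W=\ker v_1\cap\ker v_2$.

Now $\dim W=(2m+1)+(m-1)+1$. By Lemma 6.5(2), the label $z_{t\rho_3}$ has loss $\lessapprox1$ at exponent $m-1$. At the last scale, $z$ has $\preceq\rho_1^{-D}$ possible values. This part of $\mathcal Z$ therefore has $\lessapprox\delta^{-D\gamma}p^{-m}$ members.

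*Step 5. Conclusion.* Together with (6.4) and (6.5), this gives

$$
\Lambda\le\max\{\Lambda(1-\gamma)+2D\gamma^2,\ \Lambda(1-\gamma^2)+D\gamma^3,\ D\gamma\}.
$$

Hence $\Lambda\le2D\gamma$. Let $\gamma\to0$. ∎

## 7. Proof of the Decomposition Theorem

Let $m\ge2$ and $\dim V=D=3m+3$. A matrix is *tame* on a rectangle if it is within $O(L^{-4})$ there of a matrix of rank $L^{o(1)}$. A product of boundedly many tame matrices with entries in $[0,1]$ is tame.

The *cost* of a family of rectangles is $\sum_R(\mu\times\nu)(R)^{m/(m+1)}$. If each rectangle is replaced by a family of subrectangles of cost at most $\Lambda$ for the conditional measures, the cost grows by a factor of at most $\Lambda$.

### 7.1 Splitting a Column into Spread Pieces

Let the rows satisfy $\delta e\le x\le2e$ with $\delta\succeq L^{-1}$, and let the columns lie in $\Omega^*$. Let $E$ be a set of pairs on which $\langle x,y\rangle\le C$. Write $e^*=e^\sharp$. For a net point $w\ge e^*/2$ of $\Omega^*$, define

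$$
X_w=\{x:\langle x,w\rangle\le\log L,\ \text{and }(x,y)\in E\text{ for some }y\le2w\}.
$$

Call $w$ *active* if $X_w\ne\emptyset$. In that case $\langle e,w\rangle\le\delta^{-1}\log L$ and $\delta e\preceq w^\sharp\preceq e$. By Lemma 6.1, the map $w\mapsto\operatorname{net}(w^\sharp)$ has fibres of bounded size.

**Lemma 7.1.** For each active $w$, there is a set $\mathcal V_w$ of at most $2^J$ functionals $v\in\Omega^*$ with $\langle w^\sharp,v\rangle=\lambda$ and the following property. If

$$
X_w'=\{x\in X_w:\langle x,v\rangle\ge\tfrac12\text{ for all }v\in\mathcal V_w\}
$$

is nonempty, then $w^\sharp$ is surrounded by $J$ subsets of $X_w$ of measure $\succeq\mu(X_w')$.

*Proof.* Put $\rho=\lambda^{-2D-1}$. Partition $X_w$ into $\preceq1$ cells of $\|\cdot\|_{w^\sharp}$-diameter at most $\rho/\lambda^2$. We choose sets $P^i$ and points $c^i\in P^i$ in turn.

Before step $i$, consider each $I\subset\{1,\dots,i-1\}$ not yet treated. If some $v\in\Omega^*$ has $\langle w^\sharp,v\rangle=\lambda$ and $\langle c^l,v\rangle\le\rho$ for all $l\in I$, add one such functional $v_I$ to $\mathcal V_w$. Among the rows on which all functionals chosen so far are at least $1/2$, let $P^i$ be the heaviest part lying in one cell. Stop if there are no such rows. If all $J$ steps are completed, then $\mu(P^i)\succeq\mu(X_w')$.

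Suppose that some $v\in\Omega^*$ with $\langle w^\sharp,v\rangle=\lambda$ is at most $\rho$ on $c^{i_0},\dots,c^{i_D}$, where $i_0<\dots<i_D$. Then $v_l=v_{\{i_0,\dots,i_{l-1}\}}$ exists for each $0\le l\le D$. The matrix $(\langle c^{i_a},v_l\rangle)_{a,l}$ has diagonal entries at least $1/2$. Its entries above the diagonal are at most $\rho$, and all its entries are at most $\lambda^2$. Its determinant is therefore positive, although its rank is at most $D$.

This contradiction shows that $\sum_ac^{i_a}\ge(\rho/\lambda)w^\sharp$. Since the cells are small, the sets $P^i$ surround $w^\sharp$. ∎

**Lemma 7.2.** Let $\mathcal W$ be a set of active points and let $\Lambda\ge1$. Suppose that for every $p$, at most $\Lambda p^{-m}$ points of $\mathcal W$ have $\mu(X_w')\ge p$. Then there are nonnegative matrices $\phi_w$, $w\in\mathcal W$, and $\preceq1$ nonnegative matrices $F_a$, with total sum at most $1$ and equal to $1$ on $E$, such that:

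1. The $\phi_w$ are supported and tame on rectangles of total cost $\preceq\Lambda$, on which $\langle x,y\rangle\preceq1$.
2. Each nonzero column $y$ of $F_a$ has a functional $u_a(y)\ge y$ whose net point is active and lies outside $\mathcal W$. If $(x,y)\in E$ and $F_a(x,y)>0$, then $\langle x,u_a(y)\rangle\le\log L$.
3. $F_a$ is tame on every rectangle on which $\langle x,u_a(y)\rangle\preceq1$.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ below $1/2$ and $0$ above $1$. For each column $y$ we build a tree of pairs $(u,F)$, where $F$ is a function of $x$. The root is $(y+e^*,1)$.

A node is a leaf unless $w=\operatorname{net}(u)\in\mathcal W$. In that case list $\mathcal V_w$ as $v_1,v_2,\dots$ and put $\chi_j=\chi(\langle x,v_j\rangle)$. The children and the *remainder* of the node are

$$
\Big(u+v_j,\ F\chi_j\prod_{i<j}(1-\chi_i)\Big)\qquad\text{and}\qquad F\prod_j(1-\chi_j).
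$$

These functions add up to $F$.

Since $\|v_j\|_u\ge\lambda/(2D)$, the volume of $[-u,u]$ grows by a factor of at least $c\lambda$ at each step. At active nodes, $e^*\le u\le L^2e^*$. The tree thus has depth $O(\sqrt{\log L})$ and $\preceq1$ nodes.

Suppose that $(x,y)\in E$ and $F(x)>0$. Then $\langle x,u\rangle=O(\sqrt{\log L})$, so $x\in X_w$. If the remainder is positive at $x$, then $x\in X_w'$. In particular, inactive leaves vanish on $E$, and we discard them. Index the other leaves by their position $a$ in the tree. This defines $F_a$ and $u_a$.

Let $Y_w$ consist of the columns having a node with net point $w\in\mathcal W$. Let $\phi_w$ be the sum of the remainders of these nodes, restricted to $X_w'\times Y_w$. On this rectangle, $\langle x,y\rangle\le2\log L$.

We have $\sum_w\nu(Y_w)\preceq1$. Dyadic summation, together with $|\mathcal W|\preceq L^D$, gives $\sum_w\mu(X_w')^m\preceq\Lambda$. By Hölder's inequality, the cost is at most

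$$
\Big(\sum_w\mu(X_w')^m\Big)^{1/(m+1)}\Big(\sum_w\nu(Y_w)\Big)^{m/(m+1)}\preceq\Lambda .
$$

Finally, every $v$ occurring in the function or remainder of a node $u$ satisfies $v\le2\lambda u$. By Jackson's theorem, $\chi$ is within $L^{-5}$ of a polynomial of degree $L^{o(1)}$ on $[0,\lambda^C]$. There are $O(\sqrt{\log L})$ factors. On the stated rectangles, each column is therefore within $L^{-4}$ of a polynomial in $x\in V$ of degree $L^{o(1)}$. This proves tameness. ∎

### 7.2 Exchanging Rows and Columns

**Lemma 7.3.** Let $0\le x\le e$ and $0\le y\le e^*$ for all rows and columns, and let $L^{-1}\le\sigma\le1$. Suppose that each row carries a subspace $G_x$ of dimension at most $2m+1$, and that

$$
\langle x,y\rangle\le\sigma,\qquad\operatorname{dist}_{e^*}(y,G_x)\le\sigma\qquad\text{for all }(x,y)\in E .
$$

Then there are tame nonnegative matrices with sum at most $1$ and equal to $1$ on $E$. They are supported on rectangles of total cost $L^{o(1)}$, on which $\langle x,y\rangle\preceq\sigma$.

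*Proof.* Divide the columns by $\sigma$. Those with $\langle e,y\rangle\le8D$ form one rectangle with all rows. Split the others into $O(\log L)$ classes with $s/2<\langle e,y\rangle\le s$. Within one class, replace each row by $x+e/s$ and use Section 7.1 with $\delta=1/s$.

Define $Tv=v+\frac4s\langle e,v\rangle e^*$. If $x\in X_w$, there are a column $y\le2w$ and $g\in G_x$ with $\|g-y\|_{e^*}\le1$. Then $s/4\le\langle e,g\rangle\le5s/4$, so

$$
y\le Tg\le y+6e^*\le14w .
$$

After normalization, $Tg$ satisfies (6.2) for $z=\operatorname{net}(w^\sharp)$ and the subspace $TG_x$.

By Lemma 7.1 and Proposition 6.8, Lemma 7.2 applies to the set of all active points with $\Lambda=L^\zeta$, for any $\zeta>0$. No matrices $F_a$ remain. ∎

*Proof of Theorem 3.4.* We describe one round for a nonzero matrix with $0\le A\le H$, where $1\le H\le L$.

Take a rank factorization $A=\langle x,y\rangle$, and let $\Omega$ be generated by the rows. Let $e$ be the sum of a basis of rows of maximal absolute determinant. By Cramer's rule, $x\le e$ for every row, and $\langle e,y\rangle\le DH$. After taking a product with an orthant, we may assume $\dim V=D$. Replace each row by $x+e/H$, and put $E=\{A\le1\}$.

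Fix $J$ so that Lemma 6.5(1) holds with the factor $L^{\zeta/8}$, and put $\sigma=L^{-\zeta/(16DJ)}$. Let $\mathcal W$ consist of the active $w$ for which $w^\sharp$ is $(2m+2,\sigma)$-wide over $e$. Since $D=(2m+2)+m+1$, Lemma 7.2 applies with $\Lambda\preceq L^{\zeta/4}$. On the rectangles of the $\phi_w$ we have $A\preceq1$, and these pieces are final.

For each $F_a$, consider the matrix

$$
A_a(x,y)=\langle x,u_a(y)\rangle/\log L .
$$

It has rank at most $D$ and satisfies $A\preceq A_a$. Also $A_a\le1$ on the part of $E$ where $F_a>0$.

Let $w=\operatorname{net}(u_a(y))$. If $A_a(x,y)\le1$, then $x\le2(\log L)w^\sharp$. Since $w\notin\mathcal W$, fact (W) places $x$ within $C\sigma\log L$ of a subspace of dimension at most $2m+1$ that depends only on $y$.

Apply Lemma 7.3 with the two cones exchanged. Its rows are $u_a(y)/(2H\log L)\le e^*$, its columns are $x/2\le e$, its set of pairs is $\{A_a\le1\}$, and its parameter is $\max\{1/H,\lambda\sigma\}$. At cost $L^{o(1)}$, we obtain rectangles on which

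$$
A_a\preceq\max\{1,\sigma H\}.
$$

Repeat the round for $A_a$ on each of these rectangles, and multiply the resulting matrices along each branch. After boundedly many rounds the current matrix is $\preceq1$, and we stop.

On a final rectangle, all earlier matrices of its branch are also $\preceq1$. By Lemma 7.2(3), all its factors are therefore tame. The products sum to at most $1$, with equality on $E$. The factor $L^{\zeta/4}$ occurs only at the end of a branch, so the total cost is $L^{\zeta/4+o(1)}$. ∎

## 8. Proofs of the Upper Bounds

### 8.1 A Factorization Estimate

**Lemma 8.1.** Let $m\ge2$, $d\le3m+2$ and $b=\min\{(2k+1)/d,1/m\}$. Let $A_1,\dots,A_N$ be affine functions with $0\le A_i\le L$ on $X\subset\mathbb R^d$, where $N\le L$. For every $\zeta>0$ there are Euclidean vectors with

$$
(1-A_i(x))_+^k=\langle a_x,b_i\rangle,\qquad|b_i|\le1,\qquad|a_x|\le C_\zeta L^\zeta N^{(1-b)/2}.
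$$

*Proof.* By compactness we may take $X$ finite. Call the matrix $\Psi$. The best bound on $|a_x|$ is its $\gamma_2$ norm. This equals the supremum of the trace norms of $\operatorname{diag}(\mu)^{1/2}\Psi\operatorname{diag}(\nu)^{1/2}$ over probability vectors $\mu,\nu$ [15]. By continuity, it suffices to fix $\mu,\nu$ of full support.

First suppose that $0\le A_i\le h$, where $h\ge1$. By John's theorem, we may place $X$ in a unit cube of its affine hull so that all $A_i$ are $Ch$-Lipschitz. The cutting lemma [7] divides space into $O(r^d)$ simplices, each crossed by at most a fraction $1/r$ of a given weighted family of hyperplanes.

Apply it, with a larger constant, to the hyperplanes $\{A_i=1\}$ together with a grid of mesh $1/r$. The cells then meet $X$ in sets of diameter $O(1/r)$. On an uncrossed cell, the column $\Psi(\cdot,i)$ is a polynomial of degree at most $k$. On a crossed cell it is $O((h/r)^k)$, and we replace it by zero. Thus for every $j\ge1$ there is an approximant with entries in $[0,1]$, rank $O(j)$ and mean square error $O(h^{2k}j^{-b})$.

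In general, apply Theorem 3.4. Put $\beta=1/(1+b)\ge m/(m+1)$ and $v_R=(\mu\times\nu)(R)$, so that $\sum_Rv_R^\beta\le L^\zeta$. For $j\le N$, let $\Psi_R$ be the preceding approximant on $R$ with parameter $\lfloor jv_R^\beta\rfloor$, taking zero if that parameter is zero.

Since $\Psi=\sum_R\phi_R\Psi$ and $\sum_R\phi_R\le1$,

$$
\Big\|\Psi-\sum_R\phi_R\Psi_R\Big\|_{L^2(\mu\times\nu)}^2\le L^{C\zeta}\sum_Rv_R(jv_R^\beta)^{-b}\le L^{C\zeta}j^{-b}.
$$

At most $L^\zeta j$ terms are nonzero. Replacing each $\phi_R$ by its approximant of low rank gives a matrix of rank at most $L^{C\zeta}j$ with the same error bound.

The squared singular values beyond the $l$th therefore sum to at most $L^{C\zeta}l^{-b}$. Cauchy–Schwarz on dyadic blocks bounds the trace norm by $CL^{C\zeta}N^{(1-b)/2}$. ∎

### 8.2 Compression

We use two standard facts. First, if $A\ge0$ is affine on a convex body $E$, then John's theorem gives

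$$
\max_EA\le C_d\,|E|\,/\,|E\cap\{A\le1\}|.\tag{8.1}
$$

Second, for vectors with $|v_i|\le1$ there are random signs $\chi_i$ such that $\langle a,\sum_i\chi_iv_i\rangle$ is subgaussian with parameter $C|a|$ for every $a$ [16].

*Proof of the upper bounds in Theorems 3.2 and 3.3(2).* For Theorem 3.2 take $m=\lfloor d/3\rfloor$, so that $b=3/d$ and $(1+b)/2=\alpha$.

Let $r$ be smaller than the claimed exponent and positive, and let $F$ have $N$ terms, with $N$ large. It suffices to remove $cN^{1-\zeta}$ terms with error $O(N^{-r+C\zeta})$, without increasing $\sum|c_i|$. Iteration down to width $n$ then has total error $O(n^{-r+C'\zeta})$ for small $\zeta$.

*Step 1. Signs when $\varepsilon>0$.* At least half of the indices satisfy $|c_i|\le2/N$. Delete those among them with $\theta_i<N^{-1/\varepsilon}$, at an error of at most $1/N$. Let $I$ be the rest of them. By (8.1), $A_{\xi_i}\le N^C$ on $K$ for $i\in I$.

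Split $I$ into $O(\log N)$ layers $\tau/2<\theta_i\le\tau$. Within a layer, assign each cap to a covering cap $E_B$ containing it, and let $n_B$ be the size of group $B$. The caps with $\theta_i>\tau_0$ form one further group, with $E_B=K$ and $\tau=1$. By (8.1), $A_{\xi_i}\le C$ on $E_B$ for $i\in B$.

For suitable $|t_i|\le1$ and any signs,

$$
\sum_{i\in I}\chi_ic_i\theta_i^{-\eta}\psi_i^k=\frac CN\sum_\tau\tau^{-\eta}S_\tau,\qquad S_\tau=\sum_{i\text{ in layer }\tau}\chi_it_i\psi_i^k.\tag{8.2}
$$

Apply Lemma 8.1 to each layer on $K$ and to each group on $E_B$, using mutually orthogonal spaces. This gives vectors $b_i$ and $b_i'$. Choose subgaussian signs for the vectors $(t_ib_i,t_ib_i',1)$. Then $\mathbb E|\sum_i\chi_i|\le C$, and

$$
(\mathbb E|S_\tau(x)|^q)^{1/q}\le CN^\zeta\min\Big\{N^{(1-b)/2},\Big(\sum_Bn_B^{1-b}\mathbf 1_{E_B}(x)\Big)^{1/2}\Big\}.\tag{8.3}
$$

Choose signs for which $|\sum_i\chi_i|\le C$ and the $L^q$ norm of (8.2) is at most a constant times its mean. Replace $c_i$ by $(1\pm\chi_i)c_i$ for $i\in I$, with the common sign chosen so that $\sum|c_i|$ does not increase. This removes $|I|/2-O(1)$ terms.

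When $\eta=0$, the first bound in (8.3) gives error $O(N^{-(1+b)/2+2\zeta})$. This proves Theorem 3.3(2).

*Step 2. The $L^q$ estimate.* Let $k=1$ and $q_0=1/(1-\alpha)$. Since $d\ge6$, we have $2<q_0\le4$. Lemma A.1 and (8.3) give

$$
\mathbb E\|S_\tau\|_q^q\le CN^{q\zeta}\,\tau\cdot
\begin{cases}\sum_Bn_B^{q/q_0},&q\le q_0,\\ N^{q/q_0-1}\sum_Bn_B,&q\ge q_0.\end{cases}\tag{8.4}
$$

For $q\ge q_0$, a layer therefore contributes $O(N^{-\alpha+\zeta})$ to the error.

For $q\le q_0$, fix $\kappa>\overline\kappa(K)$. The number $M$ of groups in a layer satisfies $M\le N$ and $\tau\le CM^{-1/\kappa}$. By Hölder's inequality, the layer contributes at most

$$
CN^{-\alpha+\zeta}\tau^\varepsilon M^{1/q-1/q_0}\le CN^{\zeta-\min\{\alpha,\,1-1/q+\varepsilon/\kappa\}}.
$$

Taking $\kappa$ close to $\overline\kappa(K)$ proves the upper bound for $\varepsilon>0$.

*Step 3. The critical weight.* Let $\varepsilon=0$. Now nothing is deleted at the start. Put $L_1=N^{q+1}$, and shrink each cap $C_i$ about its centroid by the factor $1-1/L_1$ to obtain $C_i'$. Every affine function $A\ge0$ on $K$ satisfies

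$$
\max_{C_i}A\le CL_1\min_{C_i'}A.\tag{8.5}
$$

Join two indices of $I$ if their shrunken caps meet. Around any vertex there is a graph ball of radius at most $1/\zeta$ whose next enlargement is at most $N^\zeta$ times as large. Keep this ball, remove its enlargement from the graph, and repeat. Replace $I$ by the union of the kept balls. It has at least $N^{1-\zeta}/2$ indices, and different balls are not adjacent.

Let $U_\tau$ be the union of the sets $C_i\setminus C_i'$ in layer $\tau$. Its relative volume is at most $dN\tau/L_1$. The functions $S_\tau\mathbf 1_{U_\tau}$ therefore contribute $O(1/N)$ to (8.2) in total.

If $x\notin U_\tau$, all caps of that layer containing $x$ belong to one ball. By (8.5), $A_{\xi_i}(x)\le N^{C/\zeta}$ for every $i$ in that ball. Apply Lemma 8.1, with a sufficiently small exponent of $L$, to each ball within each layer, again in orthogonal spaces. This gives (8.3) outside $U_\tau$.

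Adjacent caps have volumes within a factor $(CL_1)^d$ of each other, again by (8.5). So at any point, only $O(\log N)$ of the functions $S_\tau\mathbf 1_{K\setminus U_\tau}$ are nonzero. We may therefore add the $q$th powers in (8.4), each divided by $\tau$, at a logarithmic cost. Since $\sum_\tau\sum_Bn_B\le N$, the error is $O(N^{2\zeta-\min\{\alpha,1-1/q\}})$. ∎

## 9. Lower Bounds and Optimal Exponents

**Lemma 9.1.** Suppose that $e^{cM}$ functions bounded by $1$ are $\rho$-separated in $L^2(\mu)$, where $\mu$ is a probability measure and $\rho\ge1/M$. For large $M$, one of them has distance at least $\rho/4$ from all $\mathrm{ReLU}^k$ networks of width $n\le M/\log^3M$.

*Proof.* These networks, truncated to $[-1,1]$, have pseudo-dimension $v=O(n\log(n+1))$ [17]. A $\rho/2$-separated subset of such a class has at most $(C/\rho)^{Cv}$ members [18]. This is less than $e^{cM}$. ∎

### 9.1 Arbitrary Convex Bodies

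*Proof of Theorem 3.1.* Take the economic covering at scale $\tau$, and double the height of each $E_B$. The resulting atom $\psi_B$ is at least $1/2$ on $D_B$, and its cap has relative volume $\asymp\tau$.

The doubled caps have total relative volume at most $CM\tau$. By Markov's inequality, half of $\bigcup_BD_B$ is covered by at most $C'$ of them. Select each cap independently with probability $1/2$. A point of $D_B$ in that half then has probability at least $2^{-C'}$ of lying in the selected cap $B$ and in no other selected cap.

For some outcome, there are thus $cM$ selected indices with subsets $D_B'\subset D_B$ of relative volume at least $c\tau$ on which all other selected atoms vanish. Let $U$ be the union of these subsets, and let $\mu$ be uniform on $U$.

Take $e^{c'M}$ sign vectors on these indices, any two differing in a fixed positive fraction of places. The functions $\sum_B\chi_B\psi_B$ are bounded by $1$ on $U$ and are $c$-separated in $L^2(\mu)$. After division by $CM\tau^\eta$, they are targets of the form (2.1). By Lemma 9.1 and $q\ge2$,

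$$
\mathcal E_n\ge cM^{-1}\tau^{-\eta}\mu_K(U)^{1/q}\ge cM^{-(1-1/q)}\tau^\varepsilon .
$$

Let $\tau\downarrow0$ along a sequence realizing $\overline\kappa(K)$. This gives $r_1\le1-1/q+\varepsilon/\overline\kappa(K)$. The bound $r_1\le\alpha$ for every convex body is [1, Theorem 3.3]. ∎

Together with Section 8, this completes the proof of Theorem 3.2.

### 9.2 The Extremal Bodies

*Proof of Theorem 3.3(1).* Let $\Phi(u)$ list the $d_m=m(m+3)/2$ monomials of degrees one and two in $u\in\mathbb R^m$. Put

$$
K=\operatorname{conv}\Phi([-2m,2m]^m)\times[0,1]^{d-d_m},
$$

and identify $\Phi(u)$ with $(\Phi(u),0)$. Let $T$ be large, $\delta=1/(16T)$ and $g(s)=(1-s^2/\delta^2)_+^k$.

Take $a\in[0,1]^{m-1}\times\{1\}$ and $t\in[-1,m+1]$. The polynomial $(a\cdot u-t)^2/\delta^2$ is an affine function of $\Phi(u)$ with minimum zero on $K$. Hence $g(a\cdot u-t)=\psi_\xi^k(\Phi(u))$ for an admissible $\xi$.

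Fix a large integer $j$. Let $l$ range over the multiples of $j$ in $[T,2T]$, and let the first $m-1$ coordinates of $a$ range over the multiples of $j/T$. There are $M\asymp T^m$ pairs $(l,a)$, and the frequencies $\pm la$ are $j$-separated. Their Gram matrix against a fixed smooth bump on $[0,1]^m$ is diagonally dominant. The functions $\cos(2\pi l\,a\cdot u)$ therefore satisfy a uniform lower Riesz bound on that cube.

For signs $\chi_{l,a}$ and $u\in[0,1]^m$,

$$
\sum_l\chi_{l,a}\cos(2\pi l\,a\cdot u)=\int_{-1}^{m+1}g(a\cdot u-t)\,h_a(t)\,dt,\qquad h_a(t)=\sum_l\chi_{l,a}\frac{\cos(2\pi lt)}{\widehat g(l)}.
$$

Here $\widehat g(l)=\int g(s)\cos(2\pi ls)\,ds\ge c/T$. By Parseval's identity, $\int_{-1}^{m+1}|h_a|\le CT^{3/2}$. There are $O(T^{m-1})$ directions $a$. The closure of the targets with $\eta=0$ thus contains functions $f_\chi$, bounded by $1$, with

$$
f_\chi(\Phi(u))=cT^{-m-1/2}\sum_{l,a}\chi_{l,a}\cos(2\pi l\,a\cdot u),\qquad u\in[0,1]^m .
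$$

Among them, $e^{cM}$ are $cT^{-(m+1)/2}$-separated in $L^2(du)$.

Put $s=T^{-m-3}$. Let $\mu$ be the law of $(1-s)\Phi(u)+sx$, where $u$ and $x$ are independent and uniform on $[0,1]^m$ and $K$. Each $f_\chi$ is $CT^2$-Lipschitz, so the separation persists in $L^2(\mu)$. Moreover, $\mu\le s^{-d}\mu_K$. For $n=\lfloor M/\log^3M\rfloor$, Lemma 9.1 gives

$$
\mathcal E_n\ge c\,T^{-(m+1)/2-d(m+3)/q}.
$$

Since $M\asymp T^m$ and $(m+3)/m\le3$, the claim follows. ∎

## Appendix A. Overlap of Covering Caps

**Lemma A.1.** For the economic covering at scale $\tau$ and $1\le s\le2$,

$$
\Big\|\sum_Ba_B\mathbf 1_{E_B}\Big\|_{L^s(\mu_K)}^s\le C_d\,\tau\sum_B|a_B|^s .
$$

*Proof.* The case $s=1$ is immediate, so by interpolation it suffices to treat $s=2$. We first show that, for smooth $f$ supported in the interior of $K$,

$$
\int_{\mathbb R^d}\Big(\int_{C_\xi}f\Big)^2d\xi\le C\|f\|_2^2.\tag{A.1}
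$$

For a unit vector $\omega$, let $R_\omega(h)$ be the integral of $f$ over the hyperplane $\omega\cdot x=H_K(\omega)-h$. Let $u_\omega$ be its Riemann–Liouville derivative of order $(d-1)/2$, which vanishes for $h<0$. The Fourier slice theorem gives $\int\|u_\omega\|_2^2\,d\omega=c\|f\|_2^2$. For $\xi=\omega/h$,

$$
\Big|\int_{C_\xi}f\Big|\le Ch^{(d-1)/2}\int_0^h|u_\omega|,\qquad d\xi=h^{-d-1}\,dh\,d\omega .
$$

Hardy's inequality now gives (A.1).

Next let $E=C_{\xi_0}$, and let $v\in K$ maximize $\xi_0\cdot x$. If $\xi_1\in\frac14(E-E)^\circ$, convexity gives

$$
|\xi_1\cdot(x-v)|\le\tfrac14\max\{1,A_{\xi_0}(x)\}\qquad\text{for }x\in K .
$$

Hence $\xi=(\xi_0+\xi_1)/2$ satisfies $E\subset C_\xi\subset C_{\xi_0/3}$, and $|C_\xi|\le3^d|E|$. By John's theorem, these $\xi$ form a set of volume at least $c/|E|$. For $f\ge0$ and $x\in E$, it follows that

$$
\Big(\frac1{|E|}\int_Ef\Big)^2\le C\int_{\mathbb R^d}\Big(\int_{C_\xi}f\Big)^2\frac{\mathbf 1_{C_\xi}(x)}{|C_\xi|}\,d\xi .
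$$

Take $E=E_B$, integrate over the disjoint sets $D_B$, and apply (A.1). This gives $\sum_B|E_B|^{-1}(\int_{E_B}f)^2\le C\|f\|_2^2$, which is the dual form of the claim. ∎
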